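# The exact minimax accuracy of inverse regression with many normal responses

Claude

*Autonomous unpublished manuscript*

**Keywords:** Central subspace; Marginal slicing; Minimax lower bound; Multivariate response; Phase transition

## Abstract

We determine how accurately any method can estimate a κ-dimensional central subspace when there are many responses. The p predictors and the q responses are each standard normal vectors. The inverse regression is L-Lipschitz, and its covariance matrix has κ eigenvalues of size at least λ. For fixed κ, L and λ, suppose that $L^2/\lambda$ is a noninteger with integer part k, and put
$$n^*=\frac{\sqrt{pq^k/k!}}{(k+1)\lambda-L^2}.$$
If $p,q\to\infty$, $p(\log q)^{2\kappa}=o(q^k)$ and $n/n^*\to\tau$, the minimax value of Li's $R^2$ criterion tends to $(1-\tau^{-2})_+$. The dimension has a uniformly consistent estimator for τ>1 but not for τ<1. We also find the exact limit for fixed p and κ=1. For large q, slicing one response at a time identifies the subspace throughout the class only when k=1. Even then, in the regime above, equally weighted marginal slicing with a fixed number of equal slices needs at least π/2 times the optimal sample size.

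## 1. Introduction

Sufficient dimension reduction replaces a standardized predictor $Z\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $Y\in\mathbb R^q$. It seeks a $p\times\kappa$ matrix β with
$$Y\perp Z\mid\beta'Z.\tag{1}$$
The smallest column space with this property is the central subspace (CS). Sliced inverse regression (SIR; Li, 1991) estimates it from $\operatorname{var}\{E(Z|Y)\}$.

Joint slicing is impractical for large q. Substitutes include pooled marginal slicing (Aragon, 1997), clustering (Setodji and Cook, 2004), random projections (Li et al., 2008) and distance kernels (Mai et al., 2023). The mrSIR method of Lue (2009) averages the SIR matrices of the single responses, with the aim of escaping the curse of dimensionality in Y without losing information. We ask how far any method can meet this aim.

For a scalar response, minimax rates of order $\kappa p/(n\lambda)$ are known under various conditions (Lin et al., 2021; Huang et al., 2023). For linear dependence between two vectors, Ramdas et al. (2016) proved a testing lower bound of order $\sqrt{pq}$. Sharp thresholds are known for a low-rank signal in a very long noise matrix (Feldman, 2023; Montanari and Wu, 2024). Bizeul and Klartag (2025) showed that learning a Lipschitz function of q normal variables to fixed precision takes polynomially many observations, and determined the exponent up to a constant factor. None of these results gives the minimax accuracy for a subspace under an unknown link with growing q.

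In this article we find that accuracy, with its exact constant, under the normality, Lipschitz and growth conditions of Section 2.1. When p also diverges, no estimator does better than a random subspace in the worst case below $n^*$ observations. Above $n^*$, the best worst-case $R^2$ is asymptotically $1-(n^*/n)^2$. The lower bound covers all procedures, including those that use higher inverse moments. One eigenvalue decomposition attains it.

Several ideas come from earlier work. Our weights are of the kind used in minimax testing over ellipsoids (Ingster and Suslina, 2003). Bizeul and Klartag (2025) obtain hard Lipschitz functions from random polynomials, and Ghorbani et al. (2021) show that harmonic kernel matrices are nearly diagonal. The curve $1-\tau^{-2}$ and the second-moment argument come from spiked matrix theory (Benaych-Georges and Nadakuditi, 2011; Perry et al., 2018). The main new step is a family of regressions with exactly normal margins and asymptotically optimal Lipschitz constant, whose mixture is close in total variation to an experiment with an explicit Bayes rule.

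Section 2 describes the setting. Section 3 proves the lower bound, and Section 4 shows that it is attained. Marginal slicing is compared with the optimum in Section 5, and Section 6 concludes.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and γ for the standard normal law in any dimension. Constants C and c do not depend on n, p or q.

## 2. General regression context

### 2.1. The model class

Fix $\kappa\ge1$, $0<\lambda<1$ and $L^2>\lambda$, with $L^2/\lambda$ not an integer. Put
$$k=\lfloor L^2/\lambda\rfloor,\qquad \Delta=(k+1)\lambda-L^2,\qquad D=q^k/k!,\qquad n^*=\sqrt{pD}/\Delta.$$
Let $\mathcal P_\kappa$ be the class of laws of $(Z,Y)$ such that:

- (a) $Z\sim N(0,I_p)$ and $Y\sim N(0,I_q)$;
- (b) model (1) holds with $\beta'\beta=I_\kappa$;
- (c) with $W=\beta'Z$, the function $m(y)=E(W|Y=y)$ is L-Lipschitz and $\operatorname{var}m(Y)\succeq\lambda I_\kappa$.

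The part of Z orthogonal to β is then independent of $(W,Y)$, and β spans the CS. The class $\mathcal P_0$ consists of the law satisfying (a) with Z and Y independent.

We observe n independent pairs $(Z_i,Y_i)$. The matrices with rows $Z_i'$ and $W_i'$ are $\mathbf Z$ and $\mathbf W$. Throughout we assume
$$q\to\infty,\qquad p(\log q)^{2\kappa}=o(q^k),\qquad n/n^*\to\tau\in(0,\infty).\tag{2}$$
It follows that $n(\log q)^\kappa=o(D)$ and $p\log q=o(n)$.

A κ-dimensional estimate with projection matrix $\hat P$ is scored by
$$R^2=\kappa^{-1}\operatorname{tr}(\hat P\beta\beta'),$$
the average of Li's criterion over an orthonormal basis.

Define $\rho(t)=(1-t^{-2})_+$, with $\rho(0)=0$. Let Ξ be a symmetric $p\times p$ matrix with independent centered normal entries of variance $1/p$ above the diagonal and $2/p$ on it. Define $\rho_p(t)=E(v'e_1)^2$, where v is the leading eigenvector of $te_1e_1'+\Xi$. The function $\rho_p$ is continuous. It is nondecreasing because $(v'e_1)^2$ is the derivative of the largest eigenvalue, which is convex in t.

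Let $\psi_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^q$. Put $m_\alpha=E\{m(Y)\psi_\alpha(Y)\}$ and $c_\alpha=k+1-|\alpha|$, where $|\alpha|$ is the degree. For a unit vector v,
$$\sum_{\alpha\ne0}c_\alpha(v'm_\alpha)^2=(k+1)\operatorname{var}(v'm)-E|\nabla v'm|^2\ge\Delta.$$
Dropping the nonpositive terms and using $\operatorname{var}m\preceq I$, we get
$$\Delta I\preceq\Gamma:=\sum_{1\le|\alpha|\le k}c_\alpha m_\alpha m_\alpha'\preceq kI.\tag{3}$$

We often use hypercontractivity: for polynomials of bounded degree in normal variables, each $L^s$ norm is at most $C_s$ times the $L^2$ norm. By homogeneity the same holds for spherical harmonics.

### 2.2. Marginal slicing

For a set A of response coordinates let $\Theta_A=\operatorname{var}\{E(Z|Y^A)\}$. Pooled marginal slicing and mrSIR use weighted averages of the matrices $\Theta_{\{w\}}$.

Proposition 1 of Lue (2009) asserts that the marginal central subspaces add up to the joint one. In general only an inclusion holds. Under the γ-density $1+\operatorname{sgn}(z_1y_1y_2)$, each response is independent of Z but the pair is not. Nagler et al. (2025) identify the missing part as a central copula subspace.

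### 2.3. Random matrices

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $K(y,\tilde y)=\sum_ja_j\phi_j(y)\phi_j(\tilde y)$, with $\phi_j$ orthonormal in $L^2(\gamma)$ and $1\le a_j\le C$. Put $N=\sum a_j^2$ and $v(y)=\sum a_j^2\phi_j(y)^2$. Suppose that*
$$\log(nN)=O(\log q),\qquad EK(Y_1,Y_2)^4=O(N^2),\qquad E\max_iv(Y_i)=O(N).$$
*Then the matrix $H=(K(Y_i,Y_j)1_{i\ne j})$ satisfies*
$$\|H\|_F^2=n^2N\{1+o_p(1)\},\qquad \|H\|^2=O_p(n^2+nN\log q).$$

**Lemma 2.** *Let $p\to\infty$. Let H be a symmetric $n\times n$ matrix with $\|H\|_F=1$, and let $\mathbf W$ be $n\times\kappa$. Let $\mathbf G$ be an $n\times(p-\kappa)$ standard normal matrix independent of $(H,\mathbf W)$. Suppose that, in probability,*
$$\sqrt p\,\|H\|\to0,\qquad \mathbf W'H^2\mathbf W\to I,\qquad p^{-1/2}\{\mathbf W'H\mathbf W-(\operatorname{tr}H)I\}\to T,\tag{4}$$
*where T is nonrandom with eigenvalues $t_1\ge\dots\ge t_\kappa\ge0$. Let A be symmetric and within $o_p(1)$ in operator norm of*
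$$p^{-1/2}\{(\mathbf W,\mathbf G)'H(\mathbf W,\mathbf G)-(\operatorname{tr}H)I\}.$$
*Then the span of its κ leading eigenvectors, as an estimate of the first κ coordinate axes, has $R^2\to\kappa^{-1}\sum_j\rho(t_j)$ in probability.*

*Moreover $\|A\|=O_p(1)$, and the ordered eigenvalues satisfy $\lambda_{\kappa+1}(A)\le2+o_p(1)$. This also holds for κ=0. If $t_\kappa>1$, then $\lambda_\kappa(A)\ge t_\kappa+1/t_\kappa-o_p(1)$.*

## 3. Lower bounds for multivariate response regression

### 3.1. Regressions with normal margins

For $0<\mu<1$ and $z,u\in\mathbb R^\kappa$, Mehler's kernel is
$$M(z,u)=(1-\mu)^{-\kappa/2}\exp\Big\{\frac{|u|^2}2-\frac{|u-\sqrt\mu z|^2}{2(1-\mu)}\Big\}.$$
It is symmetric, and $M(\cdot,u)$ is the γ-density of $N(\sqrt\mu u,(1-\mu)I)$.

For a bounded map $u:\mathbb R^q\to\mathbb R^\kappa$ put $g_u(z)=EM(z,u(Y))$. If $g_u\le1+\delta$ with $0<\delta<1$, then
$$\ell(z,y)=1+(1-\delta)\{M(z,u(y))-g_u(z)\}\tag{5}$$
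is positive and integrates to one in each argument. It is therefore the γ-density of a pair $(W,Y)$ with standard normal margins, and
$$E(W|Y=y)=(1-\delta)\sqrt\mu\,\{u(y)-Eu(Y)\}.\tag{6}$$
Adding independent normal coordinates orthogonal to β gives a law satisfying (a) and (b).

Let $\zeta\sim N(0,I_\kappa)$, and let π be the projection onto the ball of radius $r\ge1$. The function $\bar g(z)=EM(z,\pi\zeta)$ satisfies
$$\bar g\le1+C/r,\qquad \int(\bar g-1)^2d\gamma\le C\Pr(|\zeta|>r).\tag{7}$$
Indeed, the event $|\zeta|\le r$ contributes at most $EM(z,\zeta)=1$. Its complement has probability at most $Cr^{\kappa-2}e^{-r^2/2}$. The average of $M(z,\cdot)$ over the sphere of radius r is at most $Cr^{1-\kappa}e^{r^2/2}$, since a unit ball covers a fraction $O(r^{1-\kappa})$ of that sphere. This proves the first bound. The second follows from it and from $\int|\bar g-1|\,d\gamma\le2\Pr(|\zeta|>r)$.

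We can now say how many responses must be sliced together.

**Proposition 1.** *For $q\ge k$, every law in $\mathcal P_\kappa$ satisfies $\sum_{|A|=k}\Theta_A\succeq(\Delta/k)\beta\beta'$. For all large q and all $p\ge\kappa$, some law in $\mathcal P_\kappa$ has $\Theta_A=0$ whenever $|A|<k$.*

**Proof.** Every $\psi_\alpha$ of degree at most k is a function of some k responses. The first claim thus follows from (3).

For the second, begin with κ=1. Choose $\mu<1$ and $\delta,\eta>0$ with $(1-\delta)^2\mu>\lambda$ and $k\mu(1+2\eta)<L^2$. Take r so large that $\bar g\le1+\delta/2$ and $(1-\delta)^2\mu\operatorname{var}(\pi\zeta)>\lambda$. Let χ be odd and bounded, with two bounded derivatives, $E\chi(\zeta)^2=1$ and $E\chi'(\zeta)^2\le1+\eta$.

Arrange kJ responses in k blocks of length J, and set
$$V(y)=J^{-1/2}\sum_{i=1}^J\prod_{j=1}^k\chi(y_{ij}),\qquad \mathcal G=\{|\nabla V|^2\le k(1+2\eta)\}.$$
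As $J\to\infty$, $V(Y)$ tends to ζ in law and $\gamma(\mathcal G)\to1$. The Hessian of V has norm $O(J^{-1/2})$ everywhere. Hence πV is $\{\sqrt{k(1+2\eta)}+o(1)\}$-Lipschitz on $\mathcal G$: use Taylor's formula at distances below 2r, and $|\pi V|\le r$ at larger distances.

Extend πV from $\mathcal G$ with the same Lipschitz constant and with values in $[-r,r]$. Antisymmetrize the extension under the sign change of each block, and call the result u. Then $u=\pi V$ on $\mathcal G$, so $u(Y)\to\pi\zeta$ in law. The functions $M(z,\cdot)$ are uniformly bounded and Lipschitz on $[-r,r]$, so $g_u\to\bar g$ uniformly.

For a fixed large J, (5) is therefore a density and (6) satisfies (c). Fewer than k responses miss a whole block, and u is odd in that block. Thus $E(W|Y^A)=0$ for $|A|<k$. Finally, take κ independent copies and add independent normal responses. □

### 3.2. Least favorable regressions

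Fix $\mu\in(\lambda,1)$ and $a\in(0,1)$ such that $\bar k=k+1-a$ satisfies $\mu\bar k<L^2$. The number $\tau_1=\tau\mu a/\Delta$ can be made arbitrarily close to τ.

Let $d_j\sim q^j/j!$ be the dimension of the space of spherical harmonics of degree j. Write its reproducing kernel as $d_jQ_j(x'\tilde x)$, so that $Q_j(1)=1$ and $Q_j'(1)=j(j+q-2)/(q-1)$. Let $U:S^{q-1}\to\mathbb R^\kappa$ have independent centered Gaussian coordinates, each with covariance function
$$Q=aQ_k+(1-a)Q_{k+1}.$$

Define a *reference experiment* as follows. Independently of U and of each other, draw $Y_i\sim N(0,I_q)$, $\varepsilon_i\sim N(0,I_\kappa)$ and $\xi_i\sim\text{Bernoulli}(1-\delta)$. With $x_i=Y_i/|Y_i|$, put
$$W_i=\begin{cases}\sqrt\mu\,U(x_i)+\sqrt{1-\mu}\,\varepsilon_i,&\xi_i=1,\\ \varepsilon_i,&\xi_i=0.\end{cases}$$
Complete $\beta W_i$ to $Z_i$ with independent normal coordinates. Given U, this law need not satisfy (a) or (c). The next result repairs both defects at a negligible cost.

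**Proposition 2.** *Assume (2), and let $\delta\to0$ slowly enough. For every U in an event of probability tending to one, and every β, there is a law in $\mathcal P_\kappa$ with CS spanned by β whose n-sample is within o(1) in total variation of the reference sample given U. The o(1) is uniform in U and β.*

**Proof.** Take $r^2=\log(nD)$. By (2),
$$n\Pr(|\zeta|>r)+D^{-1}Ee^{|\pi\zeta|^2}\le Cr^\kappa\sqrt{n/D}\to0.\tag{8}$$

*The Lipschitz constant.* On a great circle, U is a trigonometric polynomial of degree at most k+1. Bernstein's inequality bounds its jth derivative by $(k+1)^j\sup|U|$. So $\sup|U|$ is at most twice the maximum over a $1/(2k+2)$-net, which can be chosen with at most $C^q$ points. Thus $\sup|U|\le C\sqrt q$ with probability tending to one. We work on this event.

At a fixed point, the differential $dU$ is a $\kappa\times(q-1)$ matrix of independent centered normals of variance $Q'(1)=\bar k+O(1/q)$. With $\eta=q^{-1/4}$, let
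$$\mathcal G=\Big\{y:\ |y|\ge(1-\eta)\sqrt q,\ \ \|dU(y/|y|)\|\le(1+\eta)\sqrt{\bar kq}\Big\}.$$
Gaussian concentration gives $E\gamma(\mathcal G^c)\le2e^{-c\sqrt q}$.

Let $y,\tilde y\in\mathcal G$ with $|y-\tilde y|\le2r$. Their angle θ is at most $\{1+o(1)\}|y-\tilde y|/\sqrt q$, which tends to zero. Taylor's formula along the great circle gives
$$|U(y/|y|)-U(\tilde y/|\tilde y|)|\le\theta(1+\eta)\sqrt{\bar kq}+C\theta^2\sqrt q\le\{\bar k^{1/2}+o(1)\}|y-\tilde y|.$$
At larger distances the values of πU differ by at most $2r\le|y-\tilde y|$. By Kirszbraun's theorem, the restriction of $\pi U(y/|y|)$ to $\mathcal G$ extends to a $\{\bar k^{1/2}+o(1)\}$-Lipschitz map u on $\mathbb R^q$. Composing with π, we may assume $|u|\le r$.

*The margins.* For independent uniform points $x,\tilde x$ we have $EQ(x'\tilde x)=0$, $EQ(x'\tilde x)^2\le C/D$ and $|Q|\le1$. Let F be a function on $\mathbb R^\kappa$ with values in a Hilbert space and Hermite components $F_j$. Then
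$$E\Big\|\int F(U(x))\,dx-EF(\zeta)\Big\|^2=\sum_{j\ge1}EQ(x'\tilde x)^j\,E\|F_j(\zeta)\|^2\le\frac CD\,E\|F(\zeta)\|^2,\tag{9}$$
where dx is the uniform probability measure.

Apply (9) to $F(\zeta)=M(\cdot,\pi\zeta)$ in two spaces.

- In the Sobolev space $H^\kappa(\mathbb R^\kappa)$, whose norm dominates the supremum norm, the squared norm is $Ce^{|\pi\zeta|^2}$. By (8), the bound in (9) is o(1).
- In $L^2(\gamma)$ the squared norm is $C\exp\{\mu|\pi\zeta|^2/(1+\mu)\}$, which has bounded mean. The bound is $O(1/D)=o(1/n)$.

Apply (9) also to $\pi\zeta$ and $(\pi\zeta)(\pi\zeta)'$. Replacing πU by u changes these averages negligibly, because $M(z,u)\le C\sqrt{nD}$ for $|u|\le r$ and $\gamma(\mathcal G^c)=O_p(e^{-c\sqrt q})$. With (7) and (8), we obtain
$$\operatorname{var}u(Y)=I+o_p(1),\qquad \sup g_u\le1+o_p(1),\qquad n\int(g_u-1)^2d\gamma=o_p(1).$$
We also have $n\gamma\{y:u(y)\ne U(y/|y|)\}=o_p(1)$. Let $\delta\to0$ so slowly that all four error terms are at most $\delta^2$ with probability tending to one. For large q, (5) then defines a member of $\mathcal P_\kappa$, by (6) and the choice of μ and a.

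*The distance.* Put $\ell_0=\delta+(1-\delta)M(z,u(y))$. Then
$$\int(\ell-\ell_0)^2/\ell_0\,d\gamma\le\delta^{-1}\int(g_u-1)^2d\gamma\le\delta/n.$$
The n-samples from ℓ and $\ell_0$ thus have chi-squared divergence at most $e^\delta-1$. The sample from $\ell_0$ can be coupled to equal the reference sample unless $u(Y_i)\ne U(x_i)$ for some i. That event has probability at most $\delta^2$. □

### 3.3. The minimax bound

**Theorem 1.** *Assume (2).*

*(i) If $p\to\infty$, every sequence of estimators satisfies $\limsup\inf_{\mathcal P_\kappa}ER^2\le(1-\tau^{-2})_+$.*

*(ii) If $p\ge2$ is fixed and κ=1, the same holds with the bound $\rho_p(\tau)$.*

*(iii) If $p\to\infty$ and τ<1, every sequence of tests φ of level $\alpha_0$ on $\mathcal P_{\kappa-1}$ satisfies*
$$\limsup\inf_{\mathcal P_\kappa}E\phi\le\alpha_0+\big[\alpha_0\{(1-\tau^2)^{-1/2}-1\}\big]^{1/2}.$$
*In particular, no estimator of the dimension is uniformly consistent on $\mathcal P_{\kappa-1}\cup\mathcal P_\kappa$.*

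**Proof.** By Proposition 2 it is enough to bound the average performance in the reference experiment, with U random and β uniformly distributed. We may also reveal the $\xi_i$.

Given the $Y_i$ and $\xi_i$, the columns of $\mathbf W$ are independent $N(0,I+B)$, where
$$B_{ij}=\mu\,\xi_i\xi_jQ(x_i'x_j)1_{i\ne j}.$$
Lemma 1 applies to the kernels $d_jQ_j$, for which $v\equiv N=d_j$. The factors $\xi_i\xi_j$ do not increase the operator norm, and they remove an expected fraction at most 2δ of the squared Frobenius norm. Hence, in probability,
$$\|B\|\to0,\qquad \|B\|_F^2/p\to\tau_1^2.\tag{10}$$

Put $H=I-(I+B)^{-1}$ and $P=\beta\beta'$. The conditional density of $\mathbf Z$ relative to a standard normal matrix is
$$\det(I+B)^{-\kappa/2}\exp\{\operatorname{tr}(\mathbf Z'H\mathbf ZP)/2\}.$$
Work in an eigenbasis of $\mathbf Z'H\mathbf Z$, with eigenvalues $l_i$. Sign changes show that the posterior mean of P is diagonal. Exchanging coordinates i and j multiplies the posterior density by $\exp\{-(l_i-l_j)(P_{ii}-P_{jj})/2\}$. So that diagonal is ordered like the $l_i$, and the Bayes rule is the span of the κ leading eigenvectors. By equivariance we may evaluate it at $\beta=(e_1,\dots,e_\kappa)$.

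(i) Let $\tilde H=H/\|H\|_F$. By (10), $\sqrt p\|\tilde H\|\to0$ and $\operatorname{tr}(\tilde HB)/\sqrt p\to\tau_1$. Conditionally, $\mathbf W'\tilde H\mathbf W$ has mean $\{\operatorname{tr}\tilde H+\operatorname{tr}(\tilde HB)\}I$ and entries of variance O(1). Likewise $\mathbf W'\tilde H^2\mathbf W$ has mean $\{1+O(\|B\|)\}I$ and entries of variance $O(\|\tilde H\|^2)$.

Thus (4) holds with $T=\tau_1I$, and the Bayes accuracy tends to $\rho(\tau_1)$. Let $\tau_1\to\tau$.

(ii) Diagonalizing B writes $p^{-1/2}\{\mathbf Z'\tilde H\mathbf Z-(\operatorname{tr}\tilde H)I\}$ as a sum of conditionally independent matrices. Their weights are the eigenvalues of $\tilde H$, which tend to zero uniformly. By Lyapunov's theorem the sum converges in law to $\tau_1e_1e_1'+\Xi$. The Bayes accuracy tends to $\rho_p(\tau_1)$, and again we let $\tau_1\to\tau$.

(iii) Take $\tau_1<1$. Use the reference experiments of dimensions κ−1 and κ with a common δ, and reveal the first κ−1 columns of β as well. The likelihood ratio is
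$$\Lambda=E_b\det(I+B)^{-1/2}\exp(b'\mathbf Z'H\mathbf Zb/2),$$
where b is uniform on the unit sphere orthogonal to those columns. Let $\tilde b$ be an independent copy of b. A bivariate normal integral for each eigenvalue of B shows that the conditional null second moment of Λ is
$$E_{b,\tilde b}\det\{I-(b'\tilde b)^2B^2\}^{-1/2}\le E_{b,\tilde b}\exp\Big\{\frac{(b'\tilde b)^2\|B\|_F^2}{2(1-\|B\|^2)}\Big\}.$$
The even moments of $b'\tilde b$ are at most those of $N(0,1/(p-\kappa+1))$. By (10), the last expression is at most $(1-\tau_1^2)^{-1/2}+o(1)$ on an event $\mathcal E$ determined by B. The probability of $\mathcal E$ tends to one under both hypotheses. Apply the Cauchy–Schwarz inequality to the null expectation of $\phi(\Lambda-1)1_{\mathcal E}$, and let $\tau_1\to\tau$. □

## 4. An optimal estimator of the subspace and its dimension

### 4.1. Development

Define
$$K(y,\tilde y)=\sum_{1\le|\alpha|\le k}c_\alpha\psi_\alpha(y)\psi_\alpha(\tilde y),\qquad H=(K(Y_i,Y_j)1_{i\ne j}),\qquad \hat A=\frac{\mathbf Z'H\mathbf Z}{\sqrt p\,\|H\|_F}.\tag{11}$$
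This is a weighted form of parametric inverse regression (Bura and Cook, 2001) with the diagonal terms removed. Here $N=\sum c_\alpha^2\sim D$.

We first show that, for $f,g\in L^2(\gamma)$,
$$E\{K(Y_1,Y_2)^2f(Y_1)g(Y_2)\}=N\,Ef\,Eg+O(Nq^{-1/2}\|f\|_2\|g\|_2).\tag{12}$$
The left side is the inner product of the arrays $S(f)$ and $S(g)$, where $S(f)_{\alpha\alpha'}=\sqrt{c_\alpha c_{\alpha'}}\,E(f\psi_\alpha\psi_{\alpha'})$. We have $\|S(1)\|_F^2=N$.

Each product $\psi_\alpha\psi_{\alpha'}$ has O(1) Hermite terms, with bounded coefficients. A given $\psi_\nu$ with $\nu\ne0$ occurs only if α and α′ agree outside the support of ν and their common part there has degree at most k−1. This leaves $O(q^{k-1})$ pairs. Hence $\|S(f)\|_F^2\le Cq^{k-1}\|f\|_2^2$ for centered f, which proves (12).

Taking g=1 in (12) gives $\|v-N\|_2=O(Nq^{-1/2})$, with v as in Lemma 1. By hypercontractivity and $n\le q^k$,
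$$E\max_iv(Y_i)\le N+n^{1/(2k)}\|v-N\|_{2k}=O(N).$$
So Lemma 1 applies, and (2) yields
$$\|H\|_F^2=n^2D\{1+o_p(1)\},\qquad \sqrt p\,\|H\|/\|H\|_F=o_p(1).\tag{13}$$

**Theorem 2.** *Assume (2), and estimate the CS by the κ leading eigenvectors of $\hat A$.*

*(i) If $p\to\infty$, then $\inf_{\mathcal P_\kappa}ER^2\to(1-\tau^{-2})_+$.*

*(ii) If $p\ge2$ is fixed and κ=1, then $\inf_{\mathcal P_1}ER^2\to\rho_p(\tau)$.*

*(iii) Let $p\to\infty$, τ>1 and $0<\epsilon<\tau+1/\tau-2$. The number of eigenvalues of $\hat A$ above $2+\epsilon$ is a uniformly consistent estimator of the dimension on $\mathcal P_0\cup\dots\cup\mathcal P_\kappa$.*

**Proof.** Take any sequence of laws in the class, and rotate β to the first coordinate axes. By (3), we may pass to a subsequence along which $\tau\Gamma/\Delta\to T\succeq\tau I$. The moment bounds below follow from Hölder's inequality and hypercontractivity.

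The matrix $\mathbf W'H\mathbf W$ has mean $n(n-1)\Gamma$. Its summands have second moments O(D), and their conditional means given one observation have second moments O(1). Its entries therefore have variance $O(n^3+n^2D)=O(n^2D)$. If $p\to\infty$, this gives
$$\mathbf W'H\mathbf W/(\sqrt p\,\|H\|_F)\to T$$
in probability. Next,
$$\mathbf W'H^2\mathbf W=\sum_{i\ne j}H_{ij}^2W_jW_j'+\sum_{i,j,l\text{ distinct}}H_{ij}H_{il}W_jW_l'.$$
By (12), the first sum has mean $n^2D\{I+o(1)\}$. Its entries have variance $O(n^3D^2)$.

A summand of the second sum has mean O(1) and second moment $O(D^2)$. Its conditional mean given any two of its three observations has second moment O(D). That sum thus has mean $O(n^3)$ and entries of variance $O(n^5D+n^3D^2)$. Since $n=o(D)$, it is $o_p(n^2D)$.

With (13), this verifies (4) for $H/\|H\|_F$. Lemma 2 and Theorem 1(i) give (i). Lemma 2, applied in each dimension from 0 to κ, gives (iii).

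For (ii), fix a nonzero symmetric $p\times p$ matrix F. Then $\operatorname{tr}(F\mathbf Z'H\mathbf Z)$ is a U-statistic with kernel $\Psi=K(Y_1,Y_2)Z_1'FZ_2$. By (12), $E\Psi^2\sim D\|F\|_F^2$, and also $E\Psi^4=O(D^2)$.

The integral operator of Ψ has bounded norm. This holds because $|E\{f(Z,Y)Z^jg(Y)\}|\le C\|f\|_2\|g\|_2$ for each coordinate $Z^j$ and each polynomial g of degree at most k. Consequently the linear part of the U-statistic has variance $O(n^3)=o(n^2D)$.

Let $\Psi_0$ be the degenerate part of the kernel and $\mathcal T$ its integral operator. Theorem 1 of Hall (1984) gives asymptotic normality if
$$\operatorname{tr}\mathcal T^4+n^{-1}E\Psi_0^4=o\{(E\Psi_0^2)^2\}.$$
Here the left side is $O(D+D^2/n)$, so the condition holds. By the Cramér–Wold device, $\hat A$ converges in law to $Te_1e_1'+\Xi$. Since $\rho_p(T)\ge\rho_p(\tau)$, Theorem 1(ii) completes the proof. □

### 4.2. Algorithm

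1. Compute $K(Y_i,Y_j)$ for $i\ne j$. By Mehler's formula, $K(y,\tilde y)$ is the coefficient of $t^k$ in
$$\frac1{(1-t)^2}\Big[(1-t^2)^{-q/2}\exp\Big\{\frac{2t\,y'\tilde y-t^2(|y|^2+|\tilde y|^2)}{2(1-t^2)}\Big\}-1\Big].$$
Each entry costs O(q) operations. For k=1 it is $y'\tilde y$.
2. Form $\hat A$ as in (11).
3. Keep the κ leading eigenvectors or, if κ is unknown, those with eigenvalues above $2+\epsilon$.

## 5. A comparison with marginal slicing

Fix $h\ge2$ and suppose that h divides n. Standardize the predictors by their sample mean and sample covariance $\hat\Sigma$. Cut each response into h slices of equal size, and average the q sample SIR matrices with equal weights. Transform the κ leading eigenvectors back to the original scale.

Let $b_h$ be the between-slice variance of a standard normal variable cut into h equiprobable intervals. Put $e_h=b_h/\sqrt{h-1}$.

**Theorem 3.** *Assume (2), $p\to\infty$ and $p\log^2q=o(q)$. The last condition follows from (2) when k=1. Equally weighted marginal slicing satisfies*
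$$\limsup\inf_{\mathcal P_\kappa}ER^2\le\begin{cases}\rho(e_h\tau),&k=1,\\0,&k\ge2.\end{cases}$$

**Proof.** For $k\ge2$ use the law constructed in Proposition 1.

For k=1 take s slightly above Δ. Let $W^*$ come from the one-dimensional construction in Proposition 1, with parameters $\lambda^*=(\lambda-s)/(1-s)$ and $L^{*2}=(L^2-s)/(1-s)$. The ratio $L^{*2}/\lambda^*$ lies in (2,3). With a further independent normal response $Y^0$, put $W=\sqrt s\,Y^0+\sqrt{1-s}\,W^*$. Then κ independent copies, together with noise responses, give a law in $\mathcal P_\kappa$.

In both cases a bounded number of responses are active. The rest are independent of these and of Z.

Let $P_w$ project onto the centered vectors in $\mathbb R^n$ that are constant on the slices of response w. The $P_w$ are independent, with mean $\frac{h-1}{n-1}(I-\mathbf 1\mathbf 1'/n)$. Put $H=\sum_w(P_w-EP_w)$, which has trace zero. Up to a positive factor and an added multiple of I, the pooled matrix is $\hat\Sigma^{-1/2}\mathbf Z'H\mathbf Z\hat\Sigma^{-1/2}$. Since $p=o(n)$, we have $\|\hat\Sigma-I\|=o_p(1)$. It remains to verify (4).

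The cross terms in $\|H\|_F^2$ are centered, and are uncorrelated for distinct unordered pairs. Each has variance O(1/n), because $\operatorname{tr}(P_wP_{w'})$ lies in $[0,h]$ and has mean O(1/n). Thus $\|H\|_F^2=q(h-1)\{1+o_p(1)\}$.

The summands of H have norm at most one, and $\|EH^2\|=O(q/n)$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\|H\|=O_p\big(\sqrt{q\log n/n}+\log n\big)=o_p\big(\sqrt{q/p}\big).$$

Split $H=H_0+H_1$ into its noise and active parts. The standard normal matrix $\mathbf W$ is independent of $H_0$. Hence $\mathbf W'H_0\mathbf W=O_p(\sqrt q)$ and $\mathbf W'H_0^2\mathbf W/\|H\|_F^2\to I$.

If a variable has mean zero given response w and bounded variance, then $P_w$ maps its sample vector to a vector of length $O_p(1)$. For $k\ge2$, it follows that $H_1\mathbf W$ and $\mathbf W'H_1\mathbf W$ are $O_p(1)$. So (4) holds for $H/\|H\|_F$ with T=0.

For k=1, the same fact and the law of large numbers give $\mathbf W'H_1\mathbf W/n\to sb_hI$. Also $\|H_1\mathbf W\|^2=O_p(n)=o_p(q)$. So (4) holds with $T=(s/\Delta)e_h\tau I$. Apply Lemma 2 and let $s\downarrow\Delta$. □

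Thus, for k=1, this method needs at least $1/e_h$ times the optimal sample size to reach a given worst-case accuracy in (0,1). Table 1 includes the values h=5, 8 and 10 used by Lue (2009). Since $1/e_h\ge\sqrt3$ for $h\ge4$, the smallest factor is π/2, at h=2.

**Table 1.** Lower bound on the sample size of equally weighted marginal slicing relative to the optimum, for k=1.

| h | 2 | 3 | 5 | 8 | 10 |
|---|---|---|---|---|---|
| $b_h$ | 0.637 | 0.793 | 0.897 | 0.945 | 0.959 |
| $1/e_h$ | 1.57 | 1.78 | 2.23 | 2.80 | 3.13 |

## 6. Conclusion

In the class studied here, the integer part k of $L^2/\lambda$ is the number of responses that must be sliced together. It also fixes the power of q in the required sample size, while $(k+1)\lambda-L^2$ is the part of the signal that can be used at that sample size.

Theorem 1 applies to every larger model and to every procedure, including mrSIR with its estimated weights. The matching estimator uses the normal margins and the value of k. The factors in Table 1 are proved for equal weights only. We have not treated integer values of $L^2/\lambda$, fixed p with κ>1, or values of p beyond the range in (2).

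## Appendix

**Proof of Lemma 1.** The U-statistic $\|H\|_F^2$ has mean $n(n-1)N$ and variance $O(n^3N^2)$, which proves the first claim.

For the second we use the following inequality (Tropp, 2016). For independent random vectors $X_i\in\mathbb R^d$,
$$E\Big\|\sum X_iX_i'\Big\|\le2\Big\|\sum EX_iX_i'\Big\|+C\log(2d)\,E\max|X_i|^2.\tag{14}$$
Because its diagonal is zero, H is four times the average of its blocks $H_{S,S^c}$ over subsets S of the observations. It suffices to bound one block.

Let Φ have rows $(a_l\phi_l(Y_j))_l$ for $j\in S^c$. By (14), $E\|\Phi\|^2=O(n+N\log q)$. Given these $Y_j$, the rows $X_i$ of $H_{S,S^c}$ are independent with second moment matrix $\Phi\Phi'$.

Given $Y_i$ instead, $|X_i|^2$ has mean at most $nv(Y_i)$, and its conditional variance has expectation $O(nN^2)$. Hence $E\max|X_i|^2=O(nN)$. A second use of (14) gives $E\|H_{S,S^c}\|^2=O(n^2+nN\log q)$. □

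**Proof of Lemma 2.** By conditioning along subsequences, we may take H and $\mathbf W$ to be nonrandom.

*The noise block.* Put $X=\mathbf G'H\mathbf G-(\operatorname{tr}H)I$. By Wick's formula, the expectation of a product of traces of powers of X is a polynomial in $\operatorname{tr}H^2,\operatorname{tr}H^3,\dots$. The centering removes the pairings that produce $\operatorname{tr}H$. The coefficients are nonnegative and do not depend on n. The terms involving only $\operatorname{tr}H^2$ give the value for the Gaussian orthogonal ensemble (GOE).

Let $J=\lfloor\|H\|^{-2}\rfloor$, so that $J/p\to\infty$. Define $X_0$ like X, with $H_0=J^{-1/2}I_J$ in place of H. Then $|\operatorname{tr}H^j|\le\operatorname{tr}H_0^j$ for $j\ge2$, with equality at j=2. Each of the above expectations for X is therefore at most that for $X_0$, and at least as close to its GOE value.

The bounds of Davidson and Szarek (2001) on extreme singular values give
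$$\|X_0\|\le2(\sqrt p+\eta)+(\sqrt p+\eta)^2/\sqrt J,$$
where $\eta\ge0$ and $\Pr(\eta>t)\le2e^{-t^2/2}$. With $j=\lceil\log^2p\rceil$, we get
$$E\|X\|^{2j}\le pE\|X_0\|^{2j}\le[\{2+o(1)\}\sqrt p]^{2j}.$$
Thus $\|X\|/\sqrt p\le2+o_p(1)$.

Since $p/J\to0$, the spectral distribution of $X_0/\sqrt p$ tends to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). By the norm bound, the first two moments of its normalized traces of powers have the same limits as for the GOE. The comparison transfers these limits to $X/\sqrt p$, which therefore also obeys the semicircle law.

*The cross block.* Let Π project onto the column space of $H\mathbf W$, and put $H^\circ=(I-\Pi)H(I-\Pi)$. The difference $H-H^\circ$ has rank at most 2κ and norm at most $2\|H\|$. Replacing H by $H^\circ$ thus changes $X/\sqrt p$ by $O_p(\sqrt p\|H\|)=o_p(1)$.

After this replacement the noise block is independent of $V=\mathbf G'H\mathbf W/\sqrt p$, whose rows are independent $N(0,\mathbf W'H^2\mathbf W/p)$. Let $s(z)=(z-\sqrt{z^2-4})/2$ be the Stieltjes transform of the semicircle law. For nonreal z, it follows that $V'(z-X/\sqrt p)^{-1}V\to s(z)I$ in probability. By Schur's formula, the leading $\kappa\times\kappa$ block of $(z-A)^{-1}$ tends to $\{z-s(z)-T\}^{-1}$.

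*The eigenvectors.* We have $\{z-s(z)-t\}^{-1}=s(z)/\{1-ts(z)\}$. This is the Stieltjes transform of a law with a density on $[-2,2]$ and, when t>1, an atom of mass $1-t^{-2}$ at $t+1/t$.

Let ν be the average of the spectral measures of A at $e_1,\dots,e_\kappa$. It converges weakly in probability to the average of these laws over $t=t_1,\dots,t_\kappa$. Interlacing with the noise block gives $\lambda_{\kappa+1}(A)\le2+o_p(1)$ and $\lambda_\kappa(A)\ge2-o_p(1)$. So for each ε>0, with probability tending to one,
$$\nu(2+\epsilon,\infty)\le R^2\le\nu[2-\epsilon,\infty).$$
Letting ε↓0 gives the limit of $R^2$.

If $t_\kappa>1$, the spectral projection of A for $(t_\kappa+1/t_\kappa-\epsilon,\infty)$ has a positive definite leading block with probability tending to one. Its rank is then at least κ, which gives the bound on $\lambda_\kappa(A)$. Finally, all blocks of A are $O_p(1)$. □
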